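# Random Utility Models with Closed-Form Choice Probabilities: the Two Extreme Value Distributions and All the Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Carson, Sun, and Sun (2024) show that a random utility model with iid *smallest* extreme value Type I (SEVI) errors has closed-form choice probabilities, as the logit model does with *largest* extreme value Type I (LEVI) errors. Both formulas are rational functions of the exponentiated systematic utilities. We replace this sufficient condition on the errors by a necessary and sufficient one. For every number $J\ge3$ of alternatives, we find all continuous error distributions whose choice probabilities are rational in this sense, and we give the probabilities explicitly. No smoothness, moment, or parametric assumption is made.

A closed form exists for all $J$ exactly when $e^{\kappa\varepsilon}$ has a rational Laplace transform for some $\kappa\neq0$. For each $J$, some distributions have a closed form with $J$ alternatives but not with $J+1$. Among distributions whose binary choices are logit, LEVI and SEVI are the only ones with a closed form for three alternatives.

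**Keywords:** Closed form, Gumbel distribution, Mellin transform, Multinomial logit, Reverse Gumbel distribution.

## 1 Introduction

A random utility model (RUM) adds a random component to the systematic utility of each alternative, and the agent takes the alternative with the largest sum. The distribution of the random component is usually chosen because it makes the choice probabilities explicit. The LEVI distribution gives the logit formula. Theorem 1 of Carson, Sun, and Sun (2024), hereafter CSS, shows that its mirror image, the SEVI distribution, gives
$$
P_j^{\rm SEVI}(v)=\sum_{B\subseteq\{1,\dots,J\}\setminus\{j\}}(-1)^{|B|}\frac{e^{-v_j}}{e^{-v_j}+\sum_{k\in B}e^{-v_k}}. \tag{1}
$$
CSS also show that the shape of the error distribution matters for estimates and predictions. A modeler would therefore like to know which other shapes have a formula of this kind.

Three examples show that the answer is not evident from the distribution function $F$.

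- If $F(y)=(1+e^{-y})\exp(-e^{-y})$, the first of three alternatives is chosen with probability $s_1^2(1+2s_2+2s_3+6s_2s_3)$, where the $s_k$ are the logit probabilities. A similar formula holds for every $J$.
- If $F(y)=1-(1+e^{2y})^{-1/2}$, binary choices are exactly logit, but no rational formula exists for three alternatives.
- If $e^{\varepsilon}$ is a gamma variable of shape 5 divided by an independent uniform variable, a rational formula exists for five alternatives but not for six.

This paper gives a complete answer, which has three parts.

First, Theorem 1 extends (1) to the largest possible class of iid errors. A closed form with three alternatives already forces $F$ to be a finite sum of powers times exponentials in the variable $e^{\kappa y}$. Within that class, one integer attached to $F$ determines how many alternatives the closed form survives.

Second, the pair of distributions studied by CSS is singled out. Logit binary choice does not identify the error distribution. Proposition 2 shows that adding a closed form for three alternatives leaves only LEVI and SEVI.

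Third, the enumeration of subsets in (1) is one side of a dichotomy. By Proposition 3, a model with a closed form for all $J$ is either polynomial in the logit probabilities or has exponentially many distinct denominators. Models of the first kind approximate every iid RUM with continuous errors, whatever its skewness.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review: a Historical Perspective

The logit formula entered econometrics through McFadden (1973). Yellott (1977) proved a converse: with iid errors and three alternatives, Luce's choice axiom forces the LEVI distribution, although binary choices do not. His theorem starts from one given formula. Ours starts from an arbitrary rational function.

Later work added closed forms one family at a time. The SEVI formula appears as the reverse multinomial logit of Anderson and de Palma (1999). It was extended to dependent errors by Misra (2005) and to best and worst choices by de Palma and Kilani (2023). Henery (1983) and Stern (1990) studied races between gamma variables, for which integer shapes give finite formulas. Wang, Ye, Pendyala, and Zou (2017) obtained closed forms by multiplying the LEVI density by a polynomial in its distribution function. The iid versions of these models fall under Theorem 1(c). The exponomial model of Alptekinoğlu and Semple (2016) does not, because its formula changes with the ordering of the utilities.

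A separate literature evaluates choice and ranking probabilities by quadrature; see Ma et al. (2021), Cotton (2026), and Inariba (2026). It does not ask when an exact formula exists.

For ordinary exponential polynomials, the formula in Theorem 1 is an elementary term-by-term integration, and we claim no novelty for that step. The new content is the converse, the exact criterion for each $J$, and their consequences. We know of no earlier classification of this kind.

The proof borrows several ideas. The factorization of the joint transform of two ratios is due to Kotlarski (1967). Reading the poles of a Mellin transform from series expansions is standard; Nilsson and Passare (2013) treat rational functions of several variables. Treating exponential sums as Laurent polynomials goes back to Ritt (1927).

## 3 The Model: Choice Probability and Closed Forms

### 3.1 The RUM with a General Random Component

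Individual $i$ obtains utility $U_{ij}=V_{ij}+\varepsilon_{ij}$ from alternative $j=1,\dots,J$. The errors are independent of $V_i$ and are iid with a continuous distribution function $F$. Conditional on $V_i=v$, alternative $j$ is chosen with probability
$$
P_j(v)=\int\prod_{k\ne j}F(y-v_k)\,dF(y-v_j). \tag{2}
$$

We say that $F$ has a **closed form for $J$ alternatives** if, for some $\sigma>0$, $P_1(v)$ equals one rational function of $e^{v_1/\sigma},\dots,e^{v_J/\sigma}$ at every $v\in\mathbb R^J$ where its denominator is nonzero. By symmetry, the same then holds for every $P_j$. The free scale $\sigma$ makes the definition independent of the units of utility.

A closed form for $J$ alternatives gives one for $J-1$. Indeed, as $e^{v_J/\sigma}\to0$, a bounded rational function converges on a dense open set to a rational function of the other variables, and (2) is continuous in $v$.

The relevant distributions have the form
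$$
F(y)=H(e^{\kappa y}),\qquad H(t)=\sum_{\mu\in\Sigma}H_\mu(t),\qquad H_\mu(t)=p_\mu(t)e^{-\mu t}. \tag{3}
$$
Here $\kappa\ne0$ is real, and $\Sigma$ is a finite set of *rates*, each equal to zero or having positive real part. Each $p_\mu$ is a nonzero polynomial in $t$ and $1/t$, possibly with complex coefficients.

Expand $H_\mu(t)=\sum_m f_{\mu m}t^m$ at $t=0$, and set
$$
\mathcal S=\{m\in\mathbb Z\setminus\{0\}: f_{\mu m}\ne0\text{ for some }\mu\in\Sigma\}.
$$
Let $n^*$ be the length of the shortest nonempty list of elements of $\mathcal S$, with repetitions allowed, that sums to zero. Put $n^*=\infty$ if there is no such list.

Since $H$ is bounded and nonconstant, some rate is nonzero, so $\mathcal S$ contains positive integers. Hence $n^*=\infty$ exactly when $\mathcal S$ has no negative element, that is, when every $p_\mu$ is an ordinary polynomial.

### 3.2 Choice Probabilities

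Fix $j$ and write $x_k=e^{-\kappa v_k}$. For $\boldsymbol\mu\in\Sigma^J$, put $\ell_{\boldsymbol\mu}=\sum_k\mu_kx_k$. Define Laurent polynomials $A_{\boldsymbol\mu m}(x)$ by the finite expansion
$$
x_jt\,H_{\mu_j}'(x_jt)\prod_{k\ne j}H_{\mu_k}(x_kt)=e^{-\ell_{\boldsymbol\mu}t}\sum_m A_{\boldsymbol\mu m}(x)\,t^m. \tag{4}
$$
Finally, let
$$
I_m(\ell)=\frac{(m-1)!}{\ell^m}\quad(m\ge1),\qquad I_{-n}(\ell)=\frac{(-\ell)^n}{n!}\sum_{q=1}^n\frac1q\quad(n\ge0).
$$

**Theorem 1.** *Let the errors be iid with a continuous distribution function $F$.*

*(a) If $F$ has a closed form for some $J\ge3$, then $F$ has the form (3).*

*(b) If $F$ has the form (3) and $J\ge2$, then $F$ has a closed form for $J$ alternatives if and only if $J<n^*$. In that case*
$$
P_j(v)=\operatorname{sgn}(\kappa)\sum_{\boldsymbol\mu\in\Sigma^J\setminus\{0\}}\ \sum_m A_{\boldsymbol\mu m}(x)\,I_m(\ell_{\boldsymbol\mu}). \tag{5}
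$$

*(c) $F$ has a closed form for every $J$ if and only if $e^{\kappa\varepsilon}$ has a rational Laplace transform for some $\kappa\ne0$.*

**Remark 1.** For SEVI, $\kappa=1$ and $H(t)=1-e^{-t}$. A tuple $\boldsymbol\mu\in\{0,1\}^J$ contributes to (5) only if $\mu_j=1$. It then contributes $(-1)^{|B|}x_j/\ell_{\boldsymbol\mu}$, where $B=\{k\ne j:\mu_k=1\}$. Thus (5) reduces to (1), which is Theorem 1 of CSS. For LEVI, $\kappa=-1$ and $H(t)=e^{-t}$, and the single term of (5) is the logit probability.

**Remark 2.** No finite $J$ can replace "every $J$" in part (c). Let $G_n$ be a standard gamma variable of integer shape $n\ge2$, let $W$ be an independent uniform variable on $(0,1)$, and take $\varepsilon=\log(G_n/W)$. Then $\kappa=1$ and
$$
H(t)=\int_0^1\Pr(G_n\le tw)\,dw=\Pr(G_n\le t)-\frac nt\Pr(G_{n+1}\le t).
$$
So $\Sigma=\{0,1\}$ and $H_0(t)=1-n/t$. The integral shows that the Taylor coefficients of $H$ are nonzero exactly from degree $n$ onward. Hence $\mathcal S=\{-1,n,n+1,\dots\}$ and $n^*=n+1$. This distribution has a closed form precisely for $J\le n$.

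**Remark 3.** Part (a) fails for $J=2$. If $F(y)=1-(1+e^{2y})^{-1/2}$, then
$$
Ee^{z\varepsilon}=\pi^{-1/2}\,\Gamma(1+z/2)\,\Gamma(1/2-z/2).
$$
It follows that $Ee^{z(\varepsilon_1-\varepsilon_2)}=\pi z/\sin\pi z$, so binary choices are logit. But $F$ does not extend to an entire function of $y$, whereas every function of the form (3) does.

### 3.3 What Singles Out LEVI and SEVI

CSS observe that LEVI and SEVI agree on binary choices. So do the distribution in Remark 3 and the one in Remark 2 with $n=2$. A third alternative separates them.

**Proposition 2.** *Suppose that the errors are iid with a continuous distribution function, that binary choice probabilities are $e^{v_1}/(e^{v_1}+e^{v_2})$, and that there is a closed form for three alternatives. Then, up to an additive constant, the errors are standard LEVI or standard SEVI.*

A modeler who wants iid errors, logit binary choice, and a rational multinomial formula therefore has exactly the two options compared by CSS.

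### 3.4 When Subsets Must Be Enumerated

**Proposition 3.** *Let $F$ have the form (3) with $n^*=\infty$, and let $J\ge2$.*

*(a) If $\Sigma$ has one element, then $\kappa<0$ and, after a shift of location, $H(t)=p(t)e^{-t}$. With $s_k=x_k/\sum_l x_l$,*
$$
P_j(v)=\sum_{n\ge0}n!\,[t^n]\Big\{s_j\,(p-p')(s_jt)\prod_{k\ne j}p(s_kt)\Big\}, \tag{6}
$$
*where $[t^n]$ extracts a coefficient. This takes $O(J^2(1+\deg p)^2)$ arithmetic operations.*

*(b) Otherwise, the denominator of $P_j$, written in lowest terms as a function of $x$, has at least $2^{J-1}-1$ pairwise nonproportional linear factors over $\mathbb C$.*

*(c) For every continuous error distribution, there are distributions of type (a) whose choice probabilities converge to its choice probabilities, uniformly in $v$ for each $J$.*

**Remark 4.** SEVI is of type (b), so no algebraic simplification removes the exponentially many denominators of (1). This is a statement about the formula, not a lower bound on running time. Part (c) shows that SEVI and the iid probit are both limits of models with the polynomial formula (6).

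## 4 Conclusions and Further Research Directions

The SEVI formula belongs to a family that can be described completely. For $J\ge3$, an iid RUM with continuous errors has rational choice probabilities exactly when its error distribution has the form (3) and $J<n^*$. Within this family, logit binary choice identifies the errors up to location and reflection.

Our notion of closed form is a single rational function. We have not classified formulas that are piecewise rational or that contain radicals or logarithms. The corresponding questions for dependent or nonidentically distributed errors also remain open.

## 5 Appendix of Proofs

Order the nonzero rates lexicographically by $(\log|\mu|,\arg\mu)$, with $|\arg\mu|<\pi/2$. We use the following observation twice. If two tuples of nonzero rates satisfy $\mu_k'=c\mu_k$ for all $k$, then $\log\mu_k'-\log\mu_k$ is the principal logarithm of $c$ for every $k$. Therefore:

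> (U) Proportional tuples of nonzero rates with $\mu_k'\le\mu_k$ for some $k$ and $\mu_l'\ge\mu_l$ for some $l$ are equal.

**Proof of Theorem 1(b).** Substituting $t=e^{\kappa y}$ in (2) gives
$$
P_j(v)=\operatorname{sgn}(\kappa)\int_0^\infty x_jt\,H'(x_jt)\prod_{k\ne j}H(x_kt)\,\frac{dt}t. \tag{7}
$$
Expand by (4) and integrate over $[\delta,\infty)$. Since $H$ is bounded, $p_0$ has no positive powers. The tuple $\boldsymbol\mu=0$ therefore contributes only negative powers of $\delta$.

For the other tuples, $\operatorname{Re}\ell_{\boldsymbol\mu}>0$. If $m\ge1$, then $\int_\delta^\infty t^{m-1}e^{-\ell t}dt\to I_m(\ell)$ as $\delta\to0$. If $n\ge0$, integration by parts gives
$$
\int_\delta^\infty t^{-n-1}e^{-\ell t}dt=I_{-n}(\ell)-\frac{(-\ell)^n}{n!}(\gamma_E+\log\ell+\log\delta)+(\text{negative powers of }\delta)+o(1),
$$
where $\gamma_E$ is Euler's constant. The divergent terms cancel because (7) converges. Hence $P_j$ equals the right side of (5) minus
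$$
\operatorname{sgn}(\kappa)\sum_{\boldsymbol\mu\ne0}C_{\boldsymbol\mu}(x)\,(\gamma_E+\log\ell_{\boldsymbol\mu}), \tag{8}
$$
where $C_{\boldsymbol\mu}$ is the constant term of the Laurent series of (4) in $t$:
$$
C_{\boldsymbol\mu}(x)=\sum_{m_1+\dots+m_J=0}m_j\prod_kf_{\mu_km_k}x_k^{m_k}.
$$
In any nonzero term of this sum, the nonzero $m_k$ form a nonempty list from $\mathcal S$ with sum zero. If $J<n^*$, there is no such term, and (5) follows.

For the converse, it suffices to rule out a closed form when $J=n^*<\infty$. Choose $m_1,\dots,m_J\in\mathcal S$ with sum zero. Each set
$$
\Sigma_k=\{\mu\ne0:f_{\mu m_k}\ne0\}
$$
is nonempty, because any negative power in $H_0$ must be canceled by the other $H_\mu$ for $H$ to be bounded near zero.

Take $\boldsymbol\mu^*\in\prod_k\Sigma_k$ with $\mu_1^*=\max\Sigma_1$ and $\mu_2^*=\min\Sigma_2$. Let $C^*$ be the sum of $C_{\boldsymbol\mu}$ over the nonzero tuples proportional to $\boldsymbol\mu^*$. By (U), the coefficient of $\prod_kx_k^{m_k}$ in $C^*$ is $m_j\prod_kf_{\mu_k^*m_k}$, which is nonzero.

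If a closed form existed, (8) would extend to a single-valued meromorphic function of $v\in\mathbb C^J$. Continue (8) along a small loop around a generic point of the hypersurface $\ell_{\boldsymbol\mu^*}=0$. This hypersurface is nonempty, and its generic point is not a zero of any nonproportional form. The continuation changes (8) by $\pm2\pi iC^*\not\equiv0$, a contradiction. ∎

### Exponential polynomials

Let $\mathcal E$ be the ring of finite sums $\sum_\lambda q_\lambda(z)e^{\lambda z}$ with polynomial coefficients. The $\lambda$ with $q_\lambda\ne0$ are the *frequencies*. Write $\mathcal E(\Lambda)$ for the sums whose frequencies lie in $\Lambda$. Call a sum *primitive* if its coefficients have no common root.

The functions $e^{\lambda z}$ are linearly independent over $\mathbb C(z)$, and a finitely generated subgroup of $\mathbb C$ is free. Sums with frequencies in such a subgroup are therefore Laurent polynomials in finitely many variables. We need three consequences.

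**(E1)** Products of primitive sums are primitive, by Gauss's lemma. If $E$ is primitive, $\rho$ is rational, and $\rho E\in\mathcal E$, then $\rho$ is a polynomial.

**(E2)** The diameter of the set of imaginary parts of the frequencies is additive under multiplication. The same holds for real parts. To see this, compare extreme terms in a lexicographic order.

**(E3)** Suppose $0\ne E\in\mathcal E$ and $E(z_0+n)=0$ for all large integers $n$, or for all large $-n$. Then $E$ is divisible in $\mathcal E$ by $e^{2\pi iz}-e^{2\pi iz_0}$. In particular, $E$ vanishes on all of $z_0+\mathbb Z$ and has two frequencies whose imaginary parts differ by at least $2\pi$.

To check (E3), write $E=\sum_\lambda e^{\lambda z}q_\lambda(z,e^{2\pi iz})$, with the $\lambda$ distinct modulo $2\pi i$ and each $q_\lambda$ a Laurent polynomial in its second argument. The sequences $n^ke^{\lambda n}$ are linearly independent on each half-line of integers. Thus $q_\lambda(\cdot,e^{2\pi iz_0})\equiv0$ for every $\lambda$.

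Put $T=e^\varepsilon$ and $M(z)=ET^z$. The next two lemmas determine $M$.

**Lemma 4.** *Suppose $F$ has a closed form for three alternatives. After multiplying $\varepsilon$ by a positive constant, the following hold.*

*(i) $M$ is finite for $|\operatorname{Re}z|<1$ and extends meromorphically to $\mathbb C$. It has infinitely many poles. They are simple and generate the additive group $\mathbb Z$.*

*(ii) $\sin(\pi z)M(z)M(-z)=zE_0(z)$, where $E_0\in\mathcal E$ has all its frequencies in $|\operatorname{Im}\lambda|<\pi$.*

*(iii) There are $\omega>0$ and a finite set $\Lambda$ such that*
$$
\sin(\omega z)M(z)M(N-z)\in\mathcal E(\Lambda)
$$
*for $N=0$ and for every $N$ such that $-N$ is a pole of $M$.*

**Proof.** Start with the scale $\sigma=1$. For independent copies $T_k$ of $T$, the functions
$$
Q(b)=\Pr(T_2/T_1\le b),\qquad R(a,b)=\Pr(T_2/T_1\le a,\ T_3/T_1\le b)
$$
are choice probabilities and hence are rational.

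*Step 1: two alternatives.* A rational function that is bounded on $(0,\infty)$ has the form $c+\sum_{k,l}c_{kl}(b+\beta_k)^{-l}$ with $\beta_k\notin(-\infty,0]$. For $|\operatorname{Re}z|<1$ and principal powers,
$$
\int_0^\infty b^z\,d\big[(b+\beta)^{-l}\big]=(-1)^l\frac{\pi z}{\sin\pi z}\binom{z-1}{l-1}\beta^{z-l}. \tag{9}
$$
The case $l=1$ is a beta integral, and the others follow by differentiating in $\beta$. Since $\int b^z\,dQ(b)=M(z)M(-z)$, we find that $M$ is finite for $|\operatorname{Re}z|<1$ and that (ii) holds.

Write $Q(b)=\sum_{n\ge1}Q_nb^n$ near zero. Termwise integration over a small interval $(0,b_0)$ shows that the continuation of $M(z)M(-z)$ has a pole at $-n$ whenever $Q_n\ne0$. This happens for infinitely many $n$, because $Q$ is bounded and nonconstant.

*Step 2: an expansion with three alternatives.* For $0<|z|$ and $|\operatorname{Re}z|\le1/2$, let
$$
\Psi(a,z)=\int_0^\infty b^z\,d_bR(a,b)=E\big[(T_3/T_1)^z\,1\{T_2/T_1\le a\}\big].
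$$
By the Newton–Puiseux theorem, convergent Puiseux series form an algebraically closed field. Take partial fractions of $R$ in $b$ over this field. For small $a>0$, the coefficients $c_{kl}(a)$ and the quantities $\beta_k(a)$ are convergent Laurent series in $a^{1/d}$, for some positive integer $d$.

Because $R(a,\cdot)$ is bounded, $\beta_k(a)\notin(-\infty,0]$. The principal logarithm of $\beta_k(a)$ is therefore continuous in $a$, and
$$
\log\beta_k(a)=\gamma_k\log a+\lambda_k+\big(\text{a convergent power series in }a^{1/d}\text{ vanishing at }0\big),
$$
with $\gamma_k\in d^{-1}\mathbb Z$. Substitution in (9) gives
$$
\Psi(a,z)=\frac z{\sin\pi z}\sum_\gamma\sum_{m\ge m_0}E_{\gamma m}(z)\,a^{\gamma z+m/d},\qquad 0<a\le a_0. \tag{10}
$$
Here $\gamma$ ranges over a finite set, and $a_0$ is strictly inside the radius of convergence. Every $E_{\gamma m}$ lies in $\mathcal E(\Lambda)$ for the single finite set $\Lambda=\{\lambda_k\}$.

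The same argument in $1/a$ gives an expansion of the same kind in descending powers for $a\ge a_1$. Enlarge $d$ and $\Lambda$ to serve both expansions, and include the frequencies of $E_0$ in $\Lambda$.

*Step 3: continuation of $M$.* For $|\operatorname{Re}w|<1/2$, independence gives
$$
\int_0^\infty a^w\,d_a\Psi(a,z)=M(w)M(z)M(-w-z). \tag{11}
$$
Split the integral at $a_0$ and $a_1$. The middle part is entire in $w$. The first part is holomorphic for $\operatorname{Re}w>-1/2$. For large $\operatorname{Re}w$, it equals
$$
\frac z{\sin\pi z}\sum_{\gamma,m}E_{\gamma m}(z)\,\frac{\theta\,a_0^{w+\theta}}{w+\theta},\qquad\theta=\gamma z+m/d,
$$
and this series continues it meromorphically to $\mathbb C$. The last part is treated in the same way. Thus (11) is meromorphic in $w$, with at most simple poles at the points $-\gamma z-m/d$.

Take $z=1/2$. Then $M(w)M(-w-\frac12)$ is meromorphic on $\mathbb C$. So is $M(w+\frac12)M(-w-\frac12)$, by Step 1. Their quotient $M(w+\frac12)/M(w)$ is therefore meromorphic on $\mathbb C$, and this relation continues $M$ in both directions. By Step 1, $M$ has infinitely many poles.

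*Step 4: the poles.* Let $-N$ be a pole of $M$. For all but countably many purely imaginary $z$, the number $M(z)M(N-z)$ is finite and nonzero, and $N\ne\gamma z+m/d$ whenever $\gamma\ne0$.

For these $z$, (11) has a pole at $w=-N$ of the same order as that of $M$. The pole must be simple and must come from terms with $\gamma=0$. Hence $N\in d^{-1}\mathbb Z$. Equating residues at $w=-N$ shows that $\sin(\pi z)M(z)M(N-z)$ agrees with an element of $\mathcal E(\Lambda)$ at these $z$, and hence everywhere. This proves (iii) with $\omega=\pi$.

*Step 5: normalization.* The poles generate a group $\kappa\mathbb Z$ with $\kappa>0$ rational. By Step 1, $Q_n\ne0$ implies $n\in\kappa\mathbb Z\cap\mathbb Z=:k\mathbb Z$. So $Q$ is invariant under multiplication of $b$ by $k$th roots of unity. It is thus a rational function of $b^k$, and hence of $b^\kappa$.

Replace $\varepsilon$ by $\kappa\varepsilon$. The poles now generate $\mathbb Z$, and Step 1 applies again to give (ii) and finiteness in the strip. Property (iii) persists with rescaled $\omega$ and $\Lambda$. ∎

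Properties (i)–(iii) are preserved when $\varepsilon$ is replaced by $-\varepsilon$.

**Lemma 5.** *Under (i)–(iii), after possibly replacing $\varepsilon$ by $-\varepsilon$,*
$$
M(z)=\Gamma(1+z)\,\rho(z)E(z). \tag{12}
$$
*Here $E\in\mathcal E$ is primitive with frequencies in $|\operatorname{Im}\lambda|<\pi/2$, and $\rho$ is a rational function whose poles are simple and lie at positive integers.*

**Proof.** *Step 1: a first-order recurrence.* Let $\mathcal R$ be the ring of exponential sums with coefficients in $\mathbb C(z)$ and frequencies in the group generated by $\Lambda$. It is a Laurent polynomial ring over a field. It therefore has unique factorization, and its units are the functions $g(z)e^{\lambda z}$ with $g\neq0$ rational. The shift $\tau f(z)=f(z+1)$ is an automorphism of $\mathcal R$.

Apply (iii) at $-z$. For $N=0$, and whenever $-N$ is a pole,
$$
M(z+N)\in\frac{\mathcal E(-\Lambda)}{\sin(\omega z)M(-z)}.
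$$
This has two consequences.

First, infinitely many shifts of $M$ lie in a finite-dimensional space over $\mathbb C(z)$. So $M$ satisfies a linear recurrence with rational coefficients, and the $\mathbb C(z)$-span $\mathcal W$ of all its integer shifts is finite-dimensional.

Second, $M(z+N)/M(z)$ lies in the fraction field of $\mathcal R$. The integers $N$ with this property form a group, so by (i) every integer has it.

Choose a basis of $\mathcal W$, divide it by $M$, clear denominators, and remove the greatest common divisor. This gives $\mathcal W=u\mathcal W_0$, where $u$ is meromorphic and $\mathcal W_0\subset\mathcal R$ has no nonunit common divisor. From $\tau\mathcal W=\mathcal W$ we obtain
$$
(\tau u/u)\,\tau\mathcal W_0=\mathcal W_0.
$$
Neither $\mathcal W_0$ nor $\tau\mathcal W_0$ has a nonunit common divisor, so $\tau u/u$ is a unit $g(z)e^{\lambda z}$. The same finite set of frequencies occurs in $\mathcal W_0$ and in $\tau\mathcal W_0$. That set is then invariant under translation by $\lambda$, so $\lambda=0$. We have shown that
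$$
M=uE,\qquad u(z+1)=g(z)u(z), \tag{13}
$$
with $E\in\mathcal R$ and $g$ rational.

Moving a rational factor into $u$, we may take $E\in\mathcal E$ primitive. We also move into $u$ every factor $e^{2\pi iz}-c$ of $E$ with $c\ne0$. This process ends by (E2), and it preserves (13). By (E3), $E$ is now nonzero at infinitely many points of every half-line $z_0\pm\mathbb N$.

*Step 2: zeros and poles of $u$.* By (13), the order of vanishing of $u$ at $z_0+n$ is eventually constant as $n\to\pm\infty$. Call these constants $o_\pm(z_0)$, with poles counted negatively. On all but finitely many classes $z_0+\mathbb Z$, the order is constant throughout the class.

Compare $u$ with $M$ at points where $E\ne0$. By (i), $o_\pm(z_0)\ge0$ for $z_0\notin\mathbb Z$, and $o_\pm(0)\ge-1$.

By (ii) and (E3), $\sin(\pi z)M(z)M(-z)$ cannot vanish at $z_0+n$ for all large $n$. Consequently
$$
1\{z_0\in\mathbb Z\}+o_+(z_0)+o_-(-z_0)\le0.
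$$
Thus $o_\pm(z_0)=0$ off the integers. Moreover $o_\pm(0)\in\{0,-1\}$, and at least one of these two equals $-1$. After a reflection, assume $o_-(0)=-1$.

Put $\Gamma_*(z)=\Gamma(1+z)$ if $o_+(0)=0$, and $\Gamma_*(z)=1/\sin\pi z$ if $o_+(0)=-1$. Then $u/\Gamma_*$ has finitely many zeros and poles, so $u=\Gamma_*\rho e^h$ with $\rho$ rational and $h$ entire. By (13), $e^{h(z+1)-h(z)}$ is rational and has no zeros or poles. It is therefore constant, and $h(z)=\lambda z+h_0(z)$ with $h_0$ of period one.

*Step 3: $h_0$ is constant.* The function $M$ is bounded on $|\operatorname{Re}z|\le1/2$. By Stirling's formula, $e^{\operatorname{Re}h_0(z)}\le e^{C|z|}/|E(z)|$ in this strip for large $|z|$.

Hadamard's minimum modulus theorem states that a nonzero entire function of order at most one satisfies $\min_{|z|=r}|E(z)|\ge e^{-r^2}$ for arbitrarily large $r$ (Titchmarsh, 1939, Chapter 8). For such large $r$, we have $\operatorname{Re}h_0\le2r^2$ on the two arcs of $|z|=r$ that cross the strip. These arcs are closed curves on the cylinder $\mathbb C/\mathbb Z$. By the maximum principle, the bound holds for $|\operatorname{Im}z|\le r-1$.

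Write $h_0(z)=\sum_nc_ne^{2\pi inz}$. The mean of $\operatorname{Re}h_0$ over a horizontal period is the constant $\operatorname{Re}c_0$. Hence the mean of $|\operatorname{Re}h_0|$ is $O(r^2)$ at heights $y=\pm(r-1)$. So are its Fourier coefficients $\frac12(c_ne^{-2\pi ny}+\bar c_{-n}e^{2\pi ny})$. Letting $r\to\infty$ gives $c_n=0$ for $n\ne0$.

Absorbing $e^h$ into $E$, we have $M=\Gamma_*\rho E$ with $E$ primitive.

*Step 4: $\Gamma_*$ is not $1/\sin\pi z$.* Otherwise (ii) reads
$$
-\rho(z)\rho(-z)E(z)E(-z)=z\sin(\pi z)E_0(z).
$$
By (E1), $\rho(z)\rho(-z)/z$ is a polynomial, so $\rho(0)=0$. Since $M(0)=1$, it follows that $E(0)\ne0$. But the identity also gives $E(n)E(-n)=0$ for all large integers $n$. By (E3), $E(0)^2=0$, a contradiction. This proves (12).

*Step 5: restrictions on $E$ and $\rho$.* Property (ii) now reads
$$
\pi\rho(z)\rho(-z)E(z)E(-z)=E_0(z).
$$
By (E1), $\rho$ has no pole at zero. By (E2), the imaginary parts of the frequencies of $E$ have diameter less than $\pi$. The frequencies are symmetric under conjugation, because $\rho E$ is real on the real axis. Hence they lie in $|\operatorname{Im}\lambda|<\pi/2$.

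By (i) and (12), there are arbitrarily large $N$ for which $-N$ is a pole of $M$. For these $N$,
$$
\sin(\pi z)\Gamma(1+z)\Gamma(1+N-z)=\pi z(1-z)\cdots(N-z).
$$
Multiply (iii) by $\sin\pi z$ and apply (E1) to the primitive sum $\sin(\omega z)E(z)E(N-z)$. It follows that
$$
z(1-z)\cdots(N-z)\,\rho(z)\rho(N-z)
$$
is a polynomial. For large $N$, $\rho(N-z)$ is finite and nonzero at every pole of $\rho(z)$. These poles are therefore simple and lie in $\{1,\dots,N\}$. ∎

**Proof of Theorem 1(a).** A closed form for $J\ge3$ gives one for three alternatives. By Lemmas 4 and 5, (12) holds for $T=e^{\kappa\varepsilon}$ with some $\kappa\ne0$.

Write $e^{\lambda z}=\mu^{-z}$ for each frequency of $E$. Then $\operatorname{Re}\mu>0$. The functions $\Gamma(z+m)/\Gamma(z)$, $m\in\mathbb Z$, span the rational functions whose poles are simple and lie at positive integers. Hence, for $0<\operatorname{Re}z<1$,
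$$
\int_0^\infty t^{z-1}\Pr(T>t)\,dt=\frac{M(z)}z=\Gamma(z)\rho(z)E(z)=\sum_{\mu,m}c_{\mu m}\Gamma(z+m)\mu^{-z-m}, \tag{14}
$$
with finitely many terms.

In this strip, the Cauchy–Saalschütz form of Euler's integral gives
$$
\Gamma(z+m)\mu^{-z-m}=\int_0^\infty t^{z-1}\,t^m\Big(e^{-\mu t}-\sum_{0\le k<-m}\frac{(-\mu t)^k}{k!}\Big)dt.
$$
By uniqueness of Mellin transforms and continuity, $\Pr(T>t)$ equals $\sum c_{\mu m}t^me^{-\mu t}$ plus a polynomial in $1/t$. Finally, $F(y)$ is $1-\Pr(T>e^{\kappa y})$ if $\kappa>0$ and $\Pr(T>e^{\kappa y})$ if $\kappa<0$. In both cases it has the form (3). ∎

**Proof of Theorem 1(c).** By (a) and (b), a closed form exists for every $J$ exactly when (3) holds with $n^*=\infty$, that is, with ordinary polynomials $p_\mu$. By partial fractions, a continuous distribution on $(0,\infty)$ has a rational Laplace transform exactly when its survival function is a finite sum of polynomials times decaying exponentials. Applied to $e^{\kappa\varepsilon}$, this is the same condition. ∎

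**Proof of Proposition 2.** Take $T=e^{\kappa\varepsilon}$ with the representation (12). Logit binary choice means that $M(z)M(-z)=\pi\kappa z/\sin(\pi\kappa z)$. Therefore
$$
\rho(z)\rho(-z)E(z)E(-z)\sin(\pi\kappa z)=\kappa\sin\pi z. \tag{15}
$$
By (E1), $\rho(z)\rho(-z)$ is a nonzero constant. Comparing degrees in $z$ then shows that $E$ has constant coefficients. By (E2), its frequencies have a common real part. Thus $E(z)=\sum_\mu b_\mu\mu^{-z}$, with all $|\mu|$ equal.

In (14), the residue of $\sum_mc_{\mu m}\Gamma(z+m)\mu^{-z-m}$ at $z=-n$ is the coefficient of $t^n$ in $\sum_mc_{\mu m}t^me^{-\mu t}$. So a nonzero integer $n$ belongs to $\mathcal S$ whenever $\Gamma(z)\rho(z)$ has a pole at $-n$.

Suppose $\rho$ has a pole, and let $m\ge1$ be its largest one. Then $-m\in\mathcal S$. Since $\rho(2m)$ is finite and $\rho(z)\rho(-z)$ is a nonzero constant, $\rho(-2m)\ne0$. Hence $2m\in\mathcal S$. The list $-m,-m,2m$ gives $n^*\le3$, contrary to Theorem 1(b). So $\rho$ is a polynomial, and hence a constant.

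It follows that $\Pr(T>t)$ is a constant multiple of $\sum_\mu b_\mu e^{-\mu t}$, with all rates on one circle centered at zero. If any rate is nonreal, the terms with the smallest real part form one nonreal conjugate pair. The sum then changes sign for large $t$, which is impossible.

Thus $T$ is exponential, and (15) becomes $\sin(\pi\kappa z)=\kappa\sin\pi z$. This forces $\kappa=\pm1$. Up to location, the two signs give SEVI and LEVI. ∎

**Proof of Proposition 3.** (a) A single rate must be real and positive. Then $H(\infty)=0$, so $\kappa<0$, and a shift of location makes the rate one. Rescale $t$ by $\sum_kx_k$ in (7) and use $\int_0^\infty t^ne^{-t}dt=n!$ to obtain (6). Multiplying the $J$ polynomials in turn gives the operation count.

(b) Suppose first that there are at least two nonzero rates, and let $\mu^+$ and $\mu^-$ be the largest and the smallest. Consider the tuples with $\mu_j=\mu^+$ whose other entries lie in $\{\mu^+,\mu^-\}$ and are not all $\mu^+$. By (U), none is proportional to any other nonzero tuple in $\Sigma^J$.

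If instead $\Sigma=\{0,\mu\}$, consider the tuples with $\mu_j=\mu$ whose other entries are not all zero. They have the same property.

In either case there are $2^{J-1}-1$ tuples, and each form $\ell_{\boldsymbol\mu}$ involves at least two variables. The top coefficient $A_{\boldsymbol\mu m}$ in (4) has $m\ge1$ and is a nonzero monomial, so it is not divisible by $\ell_{\boldsymbol\mu}$. The tuple therefore contributes a pole along $\ell_{\boldsymbol\mu}=0$ in (5), and no other tuple can cancel it.

(c) We use the classical approximation by Erlang mixtures (see Asmussen, 2003, Chapter III). Let $T=e^{-\varepsilon}$. Conditional on $T$, let $T_n$ be gamma with rate $n$ and shape $\lceil n\min(T,n)\rceil$. Then $T_n\to T$ in probability, and the survival function of $T_n$ is a polynomial times $e^{-nt}$.

The distribution function $F_n$ of $-\log T_n$ is thus of type (a). Since $F$ is continuous, $F_n\to F$ uniformly. Given the other errors, the event that $j$ is chosen restricts any one error to a half-line. Replacing the errors one at a time therefore changes $P_j(v)$ by at most $J\sup_y|F_n(y)-F(y)|$, for every $v$. ∎
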